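# NESTED ACTIVE SETS ALONG THE MOREAU–YOSIDA PATH IN STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau–Yosida path is studied for state constrained distributed control of the Poisson equation in dimension $n\le3$. The optimal active set is assumed to be the closure of a smooth open set, with strict complementarity and with data that are smooth near it. We prove that the active sets along the path never settle into its shape. At path parameter $\gamma$, each boundary component is accompanied by $\log\log\gamma/\log3+O(1)$ nested shells, each a separate connected component of the active set. The widths of the shells and gaps, and the multiplier profiles, are determined asymptotically. The description is complete outside one layer of thickness $O(\gamma^{-1/4})$. For $n=1$ and for radial data it gives the number of components up to a bounded error. We also expand the value functional, with explicit terms of orders $\gamma^{-3/4}$ and $\gamma^{-5/6}$.

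## 1. Introduction

Pointwise state constraints have measures as Lagrange multipliers, and they are therefore usually regularized before a Newton method is applied. The model problem is

$$(\mathrm P)\qquad\begin{aligned}&\text{minimize } J(y,u)=\tfrac12|y-y_d|_{L^2}^2+\tfrac\beta2|u|_{L^2}^2\\&\text{subject to } -\Delta y=u\text{ in }\Omega,\quad y=0\text{ on }\partial\Omega,\quad y\le\psi\text{ in }\Omega .\end{aligned}$$

In the path-following method of Hintermüller and Kunisch [7], the inequality is dropped and

$$\frac1{2\gamma}\int_\Omega|(\bar\lambda+\gamma(y-\psi))^+|^2$$

is added to $J$, with a fixed shift $\bar\lambda$. We denote the solution of this problem by $(y_\gamma,u_\gamma)$ and its value by $V(\gamma)$, and set

$$\lambda_\gamma=(\bar\lambda+\gamma(y_\gamma-\psi))^+,\qquad S_\gamma=\{\lambda_\gamma>0\}.$$

The set $S_\gamma$ is central in [7]. The inner iteration has to identify it, and it determines the tangent of the path and the second derivative of $V$. It is thus natural to ask whether, for large $\gamma$, it resembles the active set $\mathcal A^*=\{y^*=\psi\}$ of the solution of (P).

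Earlier work on the path concerns the size of the regularization error. Convergence is proved in [7] and rates in [6]. Hintermüller, Schiela, and Wollner [8] obtain sharper bounds that depend on the dimension and on the regularity of the state, and higher rates for the constraint violation under conditions on the multiplier approximations. Such estimates do not determine the geometry of $S_\gamma$. The peeling of active sets analyzed in [9] concerns the iterates of an unregularized discrete method.

We answer the question in the case that looks most favorable. Let $n\le3$, let $\mathcal A^*$ be the closure of an open set with smooth boundary $\Sigma$, let the data and the shift be smooth near $\mathcal A^*$, and let strict complementarity hold. Then the following is true as $\gamma\to\infty$.

- Along each component of $\Sigma$, the set $S_\gamma$ splits off $N=\log\log\gamma/\log3+O(1)$ nested shells. In particular, its number of connected components tends to infinity.
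- For fixed $k$, the $k$th shell has thickness of order $\gamma^{-1/4}$, and the gap behind it has width of order $\gamma^{-(1-3^{-k})/4}$. The first three gaps have orders $\gamma^{-1/6}$, $\gamma^{-2/9}$, and $\gamma^{-13/54}$. All leading constants are explicit.
- Behind the last shell lies a layer of thickness $O(\gamma^{-1/4})$, and every point beyond it is active. We do not resolve this layer in general. For $n=1$ and for radial data it adds only a bounded number of components, so the count is sharp.
- With explicit $c_1,c_2>0$ and $V^\infty$ the value of (P), we have $V(\gamma)=V^\infty-c_1\gamma^{-3/4}+c_2\gamma^{-5/6}+O(\gamma^{-11/12})$. This identifies the asymptotically correct exponent in the model function of [7].

The mechanism is easiest to see by regarding $\psi-y_\gamma$ as the height of a heavy plate above a stiff foundation that cannot pull. Put $\varepsilon=(\beta/\gamma)^{1/4}$. The singular part of the multiplier presses a groove of width $O(\varepsilon)$ into the foundation. The plate leaves the groove with a positive slope and lands after a distance of order $\varepsilon^{2/3}$. On that scale the landing is a copy of the original free boundary, with $\varepsilon$ replaced by a multiple of $\varepsilon^{1/3}$. The process repeats until the parameter is of order one.

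Lift-off of beams from tensionless foundations is classical in engineering [10, 11], and our groove profile is a solution of that beam equation. A related cascade of humps was derived by formal asymptotics for a third order thin film equation in [12]. We are not aware of an earlier statement of the $\log\log\gamma$ law, even for $n=1$. Our proof uses an iteration over scales by compactness, in the spirit of Avellaneda and Lin [3]. Improvement of flatness around the profile $(x_n^+)^3/6$ was used for the unpenalized biharmonic obstacle problem by Aleksanyan [2].

Section 2 fixes the assumptions and constructs an approximation of the path with one shell and one gap. Section 3 uses it to expand $V$. Section 4 shows that the local configuration reproduces itself on a smaller scale, and section 5 iterates this step.

## 2. Problem formulation and approximation of the path

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain that is convex or of class $C^{1,1}$. Then $|\Delta\cdot|_{L^2}$ is an equivalent norm on $X_1=H^2(\Omega)\cap H^1_0(\Omega)\hookrightarrow C(\bar\Omega)$. Let $\beta>0$, $y_d\in L^2(\Omega)$, and $\psi,\bar\lambda\in C(\bar\Omega)$, with $\psi>0$ on $\partial\Omega$. The optimal state $y^*$ is characterized by

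$$\beta(\Delta y^*,\Delta\phi)+(y^*-y_d,\phi)+\langle\lambda^*,\phi\rangle=0\quad\text{for all }\phi\in X_1,$$

where $y^*\le\psi$ and $\lambda^*\ge0$ is a measure supported in $\mathcal A^*$; see [5]. We write $a^-=\max(-a,0)$.

**ASSUMPTION 2.1.** *The set $\mathcal A^*$ is the closure of a nonempty open set of class $C^\infty$, with boundary $\Sigma$. The functions $y_d,\psi,\bar\lambda$ are $C^\infty$ in a neighborhood of $\mathcal A^*$.*

Near $\Sigma$ we use coordinates $(s,t)$. Here $s\in\Sigma$ is the nearest point and $t$ is the signed distance, positive outside $\mathcal A^*$. Near $\mathcal A^*$ we set

$$w^*=\psi-y^*,\qquad f=\beta^{-1}(y_d-y^*)-\Delta^2\psi,$$

so that $\Delta^2w^*+f=\lambda^*/\beta$. Since $w^*=\partial_tw^*=0$ on $\Sigma$, the function $w^*$ is smooth up to $\Sigma$ from the outside. Since $\lambda^*$ is a measure, $\partial_t^2w^*=0$ on $\Sigma$ as well. This gives the multiplier structure found in [4]:

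$$w^*=\tfrac16\rho(s)(t^+)^3+O((t^+)^4),\qquad \beta^{-1}\langle\lambda^*,\phi\rangle=\int_{\mathcal A^*}f\phi+\int_\Sigma\rho\,\phi\,ds .$$

The function $f$ is Lipschitz, and $\rho$ and $f|_\Sigma$ are smooth. For $n=1$, $ds$ is the counting measure.

**ASSUMPTION 2.2** (strict complementarity). *We have $f>0$ on $\mathcal A^*$ and $\rho>0$ on $\Sigma$.*

Both assumptions hold throughout.

*Remark* 2.1. The closure $\mathcal A^*\subset\Omega$ of any nonempty smooth open set occurs in this way. Take $\psi\equiv1$. Outside $\mathcal A^*$ choose a smooth $w^*>0$ that equals $1$ near $\partial\Omega$ and $t^3(1-At)$ near $\Sigma$. For large $A$ we have $\Delta^2w^*<0$ on $\Sigma$. Define $y_d=1-w^*-\beta\Delta^2w^*$ outside $\mathcal A^*$, and extend it smoothly so that $y_d>1$ on $\mathcal A^*$.

With $\varepsilon=(\beta/\gamma)^{1/4}$ and $w_\gamma=\psi-\bar\lambda/\gamma-y_\gamma$, we have $S_\gamma=\{w_\gamma<0\}$ and $\lambda_\gamma=\beta\varepsilon^{-4}w_\gamma^-$. Near $\mathcal A^*$ the function $w_\gamma$ solves

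$$(2.1)\qquad \Delta^2w+F=\varepsilon^{-4}w^-,$$

with $F=F_\gamma:=f+(y^*-y_\gamma)/\beta+\Delta^2\bar\lambda/\gamma$. Solutions of (2.1) in $H^2$ with bounded $F$ are locally $C^3$.

**2.1. Two reference configurations.** Let $B_r$ denote the ball of radius $r$ about the origin. In the *curved configuration*, the origin is any point of $\Sigma$ and the $x_n$-axis is the outer normal there. We fix $r_*\in(0,1/2]$, independent of this point, with the following properties:

- The coordinates and data are smooth, and $f>0$, for $|t|\le2r_*$.
- $w^*\ge\rho t^3/12$ for $0\le t\le r_*$.
- $|t-x_n|\le|x|/12$ in $B_{r_*}$.

The *flat configuration* is given by $t=x_n$, $r_*=1/2$, and

$$(2.2)\qquad w^*=\tfrac1{24}(1-t)(t^+)^3,\qquad f=1,\qquad\rho=\tfrac14 .$$

It has the same properties, and all local statements below apply to both configurations. The constants $c,C>0$ do not depend on $\varepsilon$ or on the chosen point of $\Sigma$.

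**2.2. One shell and one gap.** Let $\vartheta\approx2.365$ be the first positive root of $\tan\vartheta+\tanh\vartheta=0$. Set

$$m=\sqrt2\coth\vartheta\approx1.439,\qquad q=\sqrt2\vartheta-m\approx1.905,\qquad\sigma=\frac1{\sinh\vartheta\sin\vartheta}\approx0.270 .$$

Define $\Phi$ on $[-q,m]$ by

$$\Phi(-q+\sqrt2x)=-\frac\sigma{\sqrt2}(\sinh x\cos x+\cosh x\sin x),\qquad0\le x\le\vartheta .$$

Extend it by $-\sigma(\tau+q)$ for $\tau\le-q$ and by $(\tau^3-m^3)/6$ for $\tau\ge m$. From both sides, $(\Phi,\Phi',\Phi'',\Phi''')$ equals $(0,-\sigma,0,0)$ at $-q$ and $(0,m^2/2,m,1)$ at $m$. Hence

$$\Phi''''=\Phi^-\text{ on }\mathbb R,\qquad\{\Phi<0\}=(-q,m),$$

and both zeros are simple. Put

$$\Psi(\tau)=\Phi(\tau)-\tfrac16(\tau^+)^3,\qquad L=\varepsilon^{2/3},\qquad\ell(s)=\Big(\frac{24\sigma\rho(s)}{f(s)}\Big)^{1/3}L .$$

Our approximation of $w_\gamma$ is $U=w^*+Z$, where

$$Z=\begin{cases}\chi(t)\rho(s)\varepsilon^3\Psi(t/\varepsilon)&\text{if }t\ge-q\varepsilon,\\[2pt] \frac1{24}f(s)\,\xi\,\big((\ell(s)-\xi)^+\big)^3&\text{if }\xi:=-t-q\varepsilon\ge0 .\end{cases}$$

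Here $\chi$ is smooth, equal to $1$ for $t\le r_*$ and to $0$ for $t\ge3r_*/2$, and $Z$ is extended by zero. The choice of $\ell$ makes $Z$ of class $C^1$.

For $a\in\mathbb R$ and $b\ge0$ we measure the failure of $b=\varepsilon^{-4}a^-$ by

$$g(a,b)=\tfrac12\varepsilon^{-4}(a^-)^2+\tfrac12\varepsilon^4b^2+ab=\tfrac12\varepsilon^4(b-\varepsilon^{-4}a^-)^2+ba^+\ge0 .$$

For $w,a\in\mathbb R$ and $b\ge0$ we have

$$(2.3)\qquad(b-\varepsilon^{-4}w^-)(w-a)\ge g(w,b)-g(a,b),$$

because the two sides differ by $g(a,\varepsilon^{-4}w^-)$. If $b=\varepsilon^{-4}a^->0$, then expanding $g(w,b\pm d)\ge0$ gives

$$(2.4)\qquad|w-a|\le d^{-1}g(w,b)+\tfrac12\varepsilon^4d\quad\text{for }0<d\le b .$$

We also need a one-dimensional estimate. For $h\ge\varepsilon$ and $|t|\le h$,

$$(2.5)\qquad h^{-1}|\phi(t)|+|\phi'(t)|\le C\Big(\varepsilon^{-2}\int_{-\varepsilon}^\varepsilon|\phi|+h^{1/2}|\phi''|_{L^2(-h,h)}\Big).$$

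This is clear for affine $\phi$, and follows in general by subtracting the first order Taylor polynomial at $0$.

**PROPOSITION 2.1.** *For small $\varepsilon$ there is a function $\Lambda\ge0$ with the following properties.*

(i) *If $|t|<\varepsilon$, then $\Lambda=\varepsilon^{-4}U^-\ge c/\varepsilon$. If $t<-\ell-3\varepsilon$, then $U=0$ and $\Lambda=f$. Moreover,*

$$(2.6)\qquad\Lambda=0\ \text{ and }\ U\ge c(t^4+\varepsilon^2|t|)\quad\text{if }\ 2\varepsilon\le t\le r_*\ \text{ or }\ -\tfrac{31}{32}\ell\le t\le-2\varepsilon .$$

(ii) *Let $R=\Delta^2U+f-\Lambda$. For $r\le r_*$ and $\phi\in H_0^2(B_r)$, we have $\int_{B_r}g(U,\Lambda)\le C\varepsilon^4r^{n-1}$ and*

$$(2.7)\qquad|\langle R,\phi\rangle|\le C\varepsilon^{11/6}r^{(n-1)/2}|\Delta\phi|_{L^2}+C\varepsilon^{-2/3}\int_{\{|t|<\varepsilon\}}|\phi| .$$

(iii) *In the curved configuration, $R$ and $\Lambda$ vanish for $t>3r_*/2$, and $\int_\Omega\Lambda\le C$. The estimates in* (ii) *hold on $\Omega$ for $\phi\in X_1$, with $r$ replaced by $1$.*

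*Proof.* The operator $\Delta^2-\partial_t^4$ has bounded coefficients and contains at most three $t$-derivatives. Let $t_0(s)=-q\varepsilon-\ell(s)$. In the gap $t_0<t<-q\varepsilon$, a derivative of $U$ of order $j$ in $t$ and of any fixed order in $s$ is $O(L^{4-j})$, and $\partial_t^4U=-f(s)$. For $-q\varepsilon<t<r_*$, the function $U-\rho\varepsilon^3\Phi(t/\varepsilon)$ is of class $C^{3,1}$ and of size $O(t^4)$.

Hence the regular part of $\Delta^2U+f$ equals

- $O(\varepsilon^3)$ for $t>2\varepsilon$;
- $\varepsilon^{-4}U^-+O(1)$ for $-q\varepsilon<t<2\varepsilon$;
- $O(L)$ in the gap;
- $f$ for $t<t_0$.

There are two singular parts. At $t=-q\varepsilon$ the second and third $t$-derivatives of $U$ jump, which contributes $\int_\Sigma(O(L^2)\partial_t\phi+O(L)\phi)(s,-q\varepsilon)\,ds$. At $t=t_0$ the function $U$ is $C^2$ and grows cubically, which contributes $\int_\Sigma\kappa(s)\phi(s,t_0)\,ds$ with $0\le\kappa\le CL$.

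Define $\Lambda=\varepsilon^{-4}U^-+f\mathbf 1_{\{t<t_0\}}+\Lambda_0$, where

$$\int\Lambda_0\phi=\int_\Sigma\frac{\kappa(s)}{2\varepsilon}\int_{t_0-\varepsilon}^{t_0+\varepsilon}\phi\,dt\,ds .$$

Assertion (i) follows from $1<m<q<2$ and $2m^3<8$. The function $g(U,\Lambda)$ is $O(\varepsilon^2L^2)$ for $|t-t_0|<\varepsilon$ and $O(\varepsilon^4)$ elsewhere. This gives its integral bound.

It remains to estimate $R$. On a normal line write $I=\int_{-\varepsilon}^\varepsilon|\phi|\,dt$ and $H=|\partial_t^2\phi|_{L^2(-r_*,r_*)}$. The contributions to $\langle R,\phi\rangle$ on this line are as follows.

- By (2.5) with $h=2\varepsilon$, the singular part at $-q\varepsilon$ and the $O(1)$ term give at most $CL^2(\varepsilon^{-2}I+\varepsilon^{1/2}H)$.
- By (2.5) with $h=CL$, the gap gives at most $CL^3(\varepsilon^{-2}I+L^{1/2}H)$.
- The singular part at $t_0$ minus $\Lambda_0$ annihilates affine functions, so it gives at most $CL\varepsilon^{3/2}H$.

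Their sum is at most $C(\varepsilon^{-2/3}I+\varepsilon^{11/6}H)$. We integrate over the projection of $\operatorname{supp}\phi$ to $\Sigma$, which has measure at most $Cr^{n-1}$, and use the Cauchy–Schwarz inequality. The remaining term $C\varepsilon^3|\phi|_{L^1}$ is smaller. This proves (ii) and (iii). □

## 3. The value functional and the exponent of its model

The first shell and the first gap each contribute a term to $V$.

**THEOREM 3.1.** *Under Assumptions* 2.1 *and* 2.2, *as $\gamma\to\infty$,*

$$V(\gamma)=V^\infty-\frac{\beta m^3}{12}\Big(\frac\beta\gamma\Big)^{3/4}\int_\Sigma\rho^2+\frac{\beta(24\sigma)^{5/3}}{160}\Big(\frac\beta\gamma\Big)^{5/6}\int_\Sigma\rho^{5/3}f^{1/3}+O(\gamma^{-11/12}).$$

*Moreover, $|u_\gamma-u^*|_{L^2}$ is of exact order $\gamma^{-3/8}$, and*

$$(3.1)\qquad|y^*-y_\gamma-Z|_{H^2}\le C\varepsilon^{11/6}.$$

*Proof.* For $v\in X_1$, let $\beta E(v)$ be the regularized objective at $y=y^*-Z-v$, and put $w=U+v-\bar\lambda/\gamma$. Define

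$$E_0=\beta^{-1}V^\infty+\beta^{-1}\langle\lambda^*,Z\rangle+\tfrac12|\Delta Z|_{L^2}^2+\tfrac12\varepsilon^{-4}|U^-|_{L^2}^2 .$$

We expand $J$ about $y^*$ and use $\lambda^*/\beta+\Delta^2Z=R+\Lambda$. This yields

$$E(v)-E_0=\tfrac12|\Delta v|_{L^2}^2+\tfrac1{2\beta}|Z+v|_{L^2}^2+\langle R,v\rangle+\int_\Omega\Big(g(w,\Lambda)-g(U,\Lambda)+\frac{\Lambda\bar\lambda}\gamma\Big).$$

The last two terms in the integral contribute $O(\varepsilon^4)$. By (2.7), and (2.4) with $d$ a large multiple of $\varepsilon^{-2/3}$,

$$|\langle R,v\rangle|\le\tfrac14|\Delta v|_{L^2}^2+\int_\Omega g(w,\Lambda)+C\varepsilon^{11/3}.$$

Thus $E(v)\ge E_0+\frac14|\Delta v|^2_{L^2}-C\varepsilon^{11/3}$. On the other hand, $E(0)=E_0+O(\varepsilon^4)$, since $|Z|\le CL^4$ and $\varepsilon^{-4}\int U^-\le C$. This proves (3.1) and

$$V(\gamma)=\beta E_0+O(\varepsilon^{11/3}).$$

To evaluate $E_0$, note that $\Delta Z-\partial_t^2Z$ is $O(\varepsilon^2)$, that $\int|\partial_t^2Z|\,dt=O(\varepsilon^2)$, and that the Jacobian of $(s,t)$ is $1+O(|t|)$. On each normal line the gap contributes

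$$\int\big(\tfrac12(\partial_t^2Z)^2+f(s)Z\big)\,dt=\big(\tfrac1{240}+\tfrac1{480}\big)f^2\ell^5 .$$

Consequently,

$$E_0=\frac{V^\infty}\beta+\int_\Sigma\Big(e_0\rho^2\varepsilon^3+\frac{f^2\ell^5}{160}\Big)+O(\varepsilon^4),\qquad e_0=\Phi(0)+\frac12\int_{\mathbb R}\big((\Psi'')^2+(\Phi^-)^2\big).$$

The function $\Psi''$ has compact support, and $\Psi''''$ is $\Phi^-$ minus the unit mass at $0$. Integration by parts gives

$$\int_{\mathbb R}\big((\Psi'')^2+(\Phi^-)^2\big)=-\Phi(0)-\int_0^m\frac{\tau^3}6\Phi''''\,d\tau=-2\Phi(0)-\frac{m^3}6 .$$

Hence $e_0=-m^3/12$, and the expansion follows. Finally, $|\Delta Z|_{L^2}$ is of exact order $\varepsilon^{3/2}$, so (3.1) gives the assertion on $u_\gamma$. □

*Remark* 3.1. For $\bar\lambda=0$, the model used in [7] is $C_1-C_2/(D+\gamma)^r$, with $r$ chosen by the user. Under our assumptions it has the correct decay only for $r=3/4$. The next term is smaller by a factor of only $\gamma^{-1/12}$, and the shift affects neither term.

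## 4. Local properties of the path

Estimate (3.1) is too weak to determine the sign of $w_\gamma$ near $\Sigma$. We therefore study arbitrary solutions of (2.1), with continuous $F$, in small balls.

**PROPOSITION 4.1.** *Let $\varepsilon$ be small and $r\le r_*$. Let $w$ solve* (2.1) *in $B_r$, and suppose that $|w-U|$, $r^4|F-f|$, and $\varepsilon^{11/6}r^{3/2}$ are at most $D$ in $B_r$. Then*

$$(4.1)\qquad\int_{B_{r/2}}\big(|\nabla^2(w-U)|^2+g(w,\Lambda)\big)\le Cr^{n-4}D^2 .$$

*Proof.* Let $v=w-U$, and let $\zeta\in C_c^\infty(B_r)$ be a standard cutoff equal to $1$ on $B_{r/2}$. Put $X=|\zeta^2\Delta v|_{L^2}$ and $Y=r^{n/2-2}D$. Integration by parts gives $r^{-2}|\zeta\nabla v|_{L^2}^2\le C(XY+Y^2)$. Hence

$$(\Delta v,\Delta(\zeta^4v))\ge\tfrac12X^2-CY^2,\qquad|\Delta(\zeta^4v)|_{L^2}\le C(X+Y).$$

We test the equation $\Delta^2v+(\Lambda-\varepsilon^{-4}w^-)=-R-(F-f)$ with $\zeta^4v$. By (2.3), Proposition 2.1(ii), and $\varepsilon^{11/6}r^{(n-1)/2}\le Y$,

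$$\tfrac12X^2+\int\zeta^4g(w,\Lambda)\le CY(X+Y)+C\varepsilon^{-2/3}\int_{\{|t|<\varepsilon\}}\zeta^4|v| .$$

By (2.4), the last term is at most $\frac12\int\zeta^4g(w,\Lambda)+C\varepsilon^{11/3}r^{n-1}$. Thus $X^2+\int\zeta^4g(w,\Lambda)\le CY^2$. Since $|\nabla^2(\zeta^4v)|_{L^2}=|\Delta(\zeta^4v)|_{L^2}$, the claim follows. □

The next result shows that a point is active if the solution is small around it.

**PROPOSITION 4.2.** *There is $\delta_0=\delta_0(n)>0$ with the following property. Let $w$ solve* (2.1) *in a ball with center $x$ and radius $r\ge\varepsilon/\delta_0$. Suppose that $|F-F_0|\le\delta_0F_0$ and $|w|\le\delta_0F_0r^4$ there, for a constant $F_0>0$. Then $-2F_0\varepsilon^4<w(x)<0$.*

*Proof.* By scaling we may assume $x=0$ and $\varepsilon=F_0=1$. With $\delta=2\delta_0$ we have

$$(4.2)\qquad|w+1|\le\delta r^4\quad\text{in }B_r .$$

The proof of Proposition 4.1 applies with $U=-1$ and $\Lambda=f=1$, for which $R$ and $g(U,\Lambda)$ vanish. Hence $v=(w(r\,\cdot)+1)/(\delta r^4)$ is bounded in $H^2(B_{1/2})$. Estimates (4.1) and (2.4), with $d=\min(1,\delta r^2)$, also give

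$$|v|_{L^1(B_{1/2})}\le C(\delta+r^{-2}).$$

The embedding of $H^2(B_{1/2})$ into $C(\bar B_{1/2})$ is compact. Therefore $|v|\le4^{-4}$ in $B_{1/2}$, provided that $\delta$ is small and $r\ge r_1=r_1(n)$. In other words, (4.2) passes from $r$ to $r/4$ as long as $r\ge r_1$. It follows that $|w(0)+1|\le\delta r_1^4$, which is less than $1$ for small $\delta_0$. □

We call $w$ *$\varepsilon$-admissible* for a reference configuration if it solves (2.1) in $B_{r_*}$ and

$$|w-w^*|+|F-f|\le\varepsilon^{1/7}\quad\text{in }B_{r_*}.$$

This tolerance is much larger than $Z$. Nevertheless, $w$ agrees with $U$ on all scales after a small rigid motion and a change of amplitude. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in all other choices.

**PROPOSITION 4.3.** *Let $\varepsilon$ be small, let $w$ be $\varepsilon$-admissible, and let $e$ be a unit vector with last component $e_n\ge1/2$. Then there are $\mu,\tau_*\in\mathbb R$ and a rotation $Q$ with*

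$$(4.3)\qquad|\mu-1|+|\tau_*|+|Q-I|\le\varepsilon^{1/8}$$

*such that $\tilde w(x)=\mu w(\tau_*e+Qx)$ satisfies*

$$(4.4)\qquad|\tilde w(x)-U(x)|\le\varepsilon^{1/14}\big(|x|^4+\varepsilon^2|x|+\varepsilon^3\big)\quad\text{in }B_{r_*/2}.$$

*Proof.* Set $\alpha=\varepsilon^{1/8}$, $\eta=1/16$, and $K=\log(1/\varepsilon)$. Any transform of $w$ with parameters satisfying (4.3) solves (2.1) in $B_{r_*/2}$, with a new $F$ such that $|F-f|\le C\alpha$.

We use the following case of the boundary regularity theory in [1]. Let $v$ be an $H^2$ biharmonic function in the half ball $B_{1/4}^+$, with $|v|\le1$ and $v=\partial_nv=0$ on the flat boundary. Then there are $p_0\in\mathbb R$ and $p=(p',p_n)\in\mathbb R^n$ with $|p_0|+|p|\le C_0=C_0(n)$ and

$$(4.5)\qquad|v-x_n^2(p_0+p\cdot x)|\le C_0|x|^4,\qquad|v|\le C_0|x|^2\quad\text{in }B_{1/8}^+ .$$

Fix $\theta\le1/16$ with $2C_0\theta^\eta\le1$.

*Step* 1: *compactness.* Consider a sequence $\varepsilon\to0$, radii $K\varepsilon\le r\le1/K$, and transforms $\hat w$ as above. Suppose that $|\hat w-U|\le D$ in $B_r$, where

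$$(4.6)\qquad\alpha r^4+\varepsilon^{11/6}r^{3/2}=o(D),\qquad D=o(r^4+\varepsilon^2r).$$

By Proposition 4.1, a subsequence of $(\hat w-U)(r\,\cdot)/D$ converges weakly in $H^2(B_{1/2})$ and uniformly. Its limit $v_\infty$ satisfies $|v_\infty|\le1$.

On compact subsets of the rescaled upper half ball, (2.6) eventually gives $\hat w>0$ and $\Lambda=0$. Thus (2.7) and (4.6) show that $v_\infty$ is biharmonic for $x_n>0$. If $r/L\to0$, the same argument applies for $x_n<0$.

*Step* 2: *scales above $L$.* Let $r_j=\theta^j/K$, and let $j_*$ be the first index with $r_{j_*}<KL$. For $j\le j_*$ we construct transforms $w_j=\mu_jw(\tau_je+Q_j\,\cdot)$ satisfying (4.3) and

$$(4.7)\qquad|w_j-U|\le\alpha r_j^{4-\eta}\quad\text{in }B_{r_j}.$$

Since $|Z|\le CL^4$, we can take $w_0=w$.

Suppose that $w_j$ is given and $j<j_*$. Put $r=r_j$ and $D=\alpha r^{4-\eta}$. For $r\ge L$ we have $\varepsilon^{11/6}r^{3/2}\le\varepsilon^{1/6}r^4$ and $\alpha r^{-\eta}\le\varepsilon^{1/12}$, so (4.6) holds. If the induction step failed for arbitrarily small $\varepsilon$, we could apply Step 1 to a sequence of counterexamples. It therefore suffices to carry out the step along a convergent subsequence.

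On compact subsets of the rescaled lower half ball, eventually $U=0$ and $\Lambda=f$. There $g(w_j,f)\ge f|w_j|-C\varepsilon^4$. By (4.1), the mean of $|w_j|/D$ over such a set is $O(D/r^4+\varepsilon^4/D)=o(1)$. Hence $v_\infty=0$ for $x_n<0$, and (4.5) applies to $v_\infty$ in the upper half ball.

Let $h=D/(\rho(0)r^3)$ and $\hat e=Q_j^{-1}e$. Choose

$$\hat\mu=1-6hp_n,\qquad\hat\tau=-2hrp_0/\hat e_n,$$

and a rotation $\hat Q=I+O(h)$ with $(\hat Qx)_n=x_n-2hp'\cdot x'+O(h^2|x|)$. The functions $r^{-3}U(r\,\cdot)$ converge in $C^1(\bar B_1)$ to $\rho(0)(x_n^+)^3/6$. Therefore, in $B_{\theta r}$,

$$\hat\mu U(\hat\tau\hat e+\hat Qx)-U(x)=-D\,(x_n^+/r)^2(p_0+p\cdot x/r)+o(D).$$

Set $w_{j+1}(x)=\hat\mu w_j(\hat\tau\hat e+\hat Qx)$. Uniform convergence to $v_\infty$ and (4.5) give

$$|w_{j+1}-U|\le(C_0\theta^4+o(1))D\le\theta^{4-\eta}D\quad\text{in }B_{\theta r}.$$

The increments satisfy

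$$(4.8)\qquad|\hat\mu-1|+|\hat Q-I|+|\hat\tau|/r_j\le C\alpha r_j^{1-\eta}.$$

Their sum over $j$ is $o(\alpha)$, so (4.3) is preserved. This completes the induction.

We put $\tilde w=w_{j_*}$. In $B_{r_j}$ we have $|U|+r_j|\nabla U|\le Cr_j^3$. Summing (4.8) from $j$ onward and using (4.7), we find $|\tilde w-U|\le C\alpha r_j^{4-\eta}\le C\varepsilon^{1/12}r_j^4$ in $B_{r_j/2}$. Also $|\tilde w-U|\le C\alpha$ in all of $B_{r_*/2}$. These bounds prove (4.4) for $|x|\ge r_{j_*}/2$. In $B_{r_{j_*}}$ we have

$$(4.9)\qquad|\tilde w-U|\le\varepsilon^{1/12}K^4L^4\le\varepsilon^{1/13}\,\varepsilon^2L/K .$$

Hence (4.4) holds for $|x|\ge L/K$.

*Step* 3: *scales below $L$.* Let $K\varepsilon\le r\le L/K$, and suppose that $v=\tilde w-U$ satisfies

$$|v|\le D:=\varepsilon^{1/13}\varepsilon^2r\quad\text{in }B_r .$$

We claim that $|v|\le\theta D$ in $B_{\theta r}$. Conditions (4.6) hold, because $r^3\le\varepsilon^2$ and $\varepsilon^{11/6}r^{1/2}\le\varepsilon^{13/6}$. As before, we may argue along a convergent subsequence. Its limit $v_\infty$ is biharmonic on both sides of $\{x_n=0\}$.

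The number $d=Dr^{-3/2}\varepsilon^{-5/2}$ is $o(1/\varepsilon)$, so it may be used in (2.4) on $\{|t|<\varepsilon\}$. Together with (4.1) this gives

$$\int_{B_{r/2}\cap\{|t|<\varepsilon\}}|v|\le CD\varepsilon^{5/2}r^{n-5/2}.$$

Now (2.5) with $h=\varepsilon$, and (4.1) once more, yield

$$r^{1-n}\int_{\Sigma\cap B_{r/3}}\big(|v|+r|\partial_tv|\big)\le CD(\varepsilon/r)^{1/2}=o(D).$$

The rescaled normal coordinates converge smoothly to Cartesian ones. By weak continuity of traces, $v_\infty=\partial_nv_\infty=0$ on $\{x_n=0\}\cap B_{1/4}$. Applying (4.5) on both sides, we obtain $|v|\le(C_0\theta^2+o(1))D\le\theta D$ in $B_{\theta r}$, as claimed.

By (4.9) the iteration can start at $r=L/K$. It gives $|v(x)|\le C\varepsilon^{1/13}\varepsilon^2(|x|+K\varepsilon)$ for $|x|\le L/K$, which completes the proof of (4.4). □

We can now read off the sign of $w$ on a line, except near the far end of the gap. There we find another admissible function.

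**PROPOSITION 4.4.** *In the setting of Proposition* 4.3, *let $\varepsilon$ be small, $\ell=\ell(0)$, and $W(\tau)=w(\tau e)$ for $|\tau|\le r_*/4$. There are $z<b<a$ with*

$$|a|\le2\varepsilon^{1/8},\qquad e_n(a-b)=(\sqrt2\vartheta+o(1))\varepsilon,\qquad e_n(b-z)=(1+o(1))\ell,$$

*such that the following hold.*

(i) *For $\tau\ge z+\ell/8$, the only zeros of $W$ are $a$ and $b$. They are simple, and in this range $W$ is negative exactly between them. On $[b,a]$,*

$$W(\tau)=\rho(0)\varepsilon^3\big(\Phi(m+e_n(\tau-a)/\varepsilon)+o(1)\big).$$

(ii) *For $\tau\le z-\ell/8$, we have $-C\varepsilon^4<W(\tau)<0$.*

(iii) *The function $x\mapsto\mu w(ze+\ell Qx)/(f(0)\ell^4)$ is $(\varepsilon/\ell)$-admissible for the flat configuration.*

*Proof.* Let $\tilde e=Q^{-1}e$, so that $\tilde w(\tau\tilde e)=\mu W(\tau_*+\tau)$. Put $z=\tau_*-\ell/\tilde e_n$. At a point $x=\tau\tilde e$, the distance $t$ has the sign of $\tau$, and $|t|\ge|x|/3$. For $|x|\le CL$ we also have $t=x_n+O(L^2)$ and $\ell(s)=\ell+O(L^2)$.

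(i) By (4.4), the functions $\varepsilon^{-3}\tilde w(\varepsilon x)-\rho(0)\Phi(x_n)$ tend to zero locally uniformly. By (2.1) and interior estimates, they do so in $C^1_{\rm loc}$. This gives the two simple zeros and the profile, and it excludes other zeros on the line for $|x|\le6\varepsilon$. At all remaining points in the range of (i), the lower bound (2.6) applies and dominates the error in (4.4).

(ii) A point $x$ of the line in this range has $x_n\le-\ell-\ell/17$. For a small fixed $c$, therefore, $U$ vanishes on the ball of radius $c|x|$ about $x$. On this ball (4.4) gives $|\tilde w|\le C\varepsilon^{1/14}|x|^4$. After decreasing $c$, we can apply Proposition 4.2 with $F_0=f(x)$.

(iii) The function in question is $\tilde w(\bar x+\ell x)/(f(0)\ell^4)$, where $\bar x=-\ell\tilde e/\tilde e_n$. It solves (2.1) in $B_{1/2}$ with parameter $\varepsilon/\ell$ and with $F=1+O(\varepsilon^{1/8})$. At $\bar x+\ell x$ we have $\xi=\ell(1-x_n)+O(\varepsilon)$, and hence

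$$\frac{U(\bar x+\ell x)}{f(0)\ell^4}=\tfrac1{24}(1-x_n)(x_n^+)^3+O(\varepsilon^{1/3}).$$

By (4.4), the total deviation from (2.2) is $O(\varepsilon^{1/14})$. For small $\varepsilon$ this is below the required tolerance $(\varepsilon/\ell)^{1/7}\ge c\varepsilon^{1/21}$. □

## 5. The active set along the path

Define functions on $\Sigma$ by $\ell_0=4\rho/f$ and $\ell_k=(6\sigma\varepsilon^2\ell_{k-1})^{1/3}$. Then $\ell_1=\ell$, and

$$(5.1)\qquad\ell_k=\sqrt{6\sigma}\,\varepsilon\Big(\frac{\ell_0}{\sqrt{6\sigma}\,\varepsilon}\Big)^{3^{-k}}.$$

Sets of the form $\{t<b(s)\}$ are understood to include the part of $\mathcal A^*$ away from $\Sigma$.

**THEOREM 5.1.** *Let $n\le3$, and let Assumptions* 2.1 *and* 2.2 *hold. There is a constant $C$ such that for every sufficiently large $\gamma$ there are an integer $N$ with*

$$\Big|N-\frac{\log\log\gamma}{\log3}\Big|\le C$$

*and $C^1$ functions $a_1>b_1>a_2>\dots>a_N>b_N$ on $\Sigma$ with the following properties.*

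(i) *The functions $a_1$ and $b_N$ tend to zero uniformly as $\gamma\to\infty$, and*

$$S_\gamma\setminus\{t<b_N\}=\bigcup_{k=1}^N\{b_k<t<a_k\},\qquad\{t<b_N-C\varepsilon\}\subset S_\gamma .$$

*On $\{t<b_N\}$ we have $\lambda_\gamma\le C$.*

(ii) *For $1\le k\le N$, and for $k<N$ in the second formula,*

$$a_k-b_k=(1+o(1))\sqrt2\vartheta\,\varepsilon,\qquad b_k-a_{k+1}=(1+o(1))\,\ell_k .$$

*On the $k$th shell,*

$$\lambda_\gamma=\frac{\beta f(s)\ell_{k-1}(s)}{4\varepsilon}\Big(\Phi^-\Big(m+\frac{t-a_k(s)}\varepsilon\Big)+o(1)\Big).$$

*The terms $o(1)$ are bounded and tend to zero as $N-k\to\infty$, uniformly in $\gamma$ and in position.*

(iii) *If $\Sigma$ has $M$ connected components, then $S_\gamma$ has at least $MN$ connected components. If $n=1$, or if $\Omega$ is a ball and $y_d,\psi,\bar\lambda$ are radial, then their number is*

$$M\,\frac{\log\log\gamma}{\log3}+O(1).$$

*Proof.* By (3.1), $w_\gamma-w^*$ and $F_\gamma-f$ are uniformly $O(\varepsilon^{11/6})$. Hence $w_\gamma>0$ where $t\ge r_*/4$. Where $t\le-r_*/4$, Proposition 4.2 with a small fixed radius gives $-C\varepsilon^4<w_\gamma<0$. Moreover, $w_\gamma$ is $\varepsilon$-admissible at every point of $\Sigma$.

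Set $\varepsilon_0=\varepsilon$ and $\varepsilon_k(s)=\varepsilon/\ell_k(s)$ for $k\ge1$. Then $\varepsilon_{k+1}$ is comparable to $\varepsilon_k^{1/3}$. Fix a small $\varepsilon_*$ such that Proposition 4.4 applies in both configurations whenever $\varepsilon_k\le\varepsilon_*$, and such that $\varepsilon_{k+1}\ge2\varepsilon_k$ in that case. Let $N$ be the first index with $\max_\Sigma\varepsilon_N>\varepsilon_*$. By (5.1),

$$\log(1/\varepsilon_k)=\log\sqrt{6\sigma}+3^{-k}\big(\log(1/\varepsilon)+O(1)\big)\quad\text{for }k\ge1 .$$

Thus $3^N$ is comparable to $\log\gamma$, and $c\varepsilon\le\ell_N\le C\varepsilon$ on all of $\Sigma$.

Fix $s\in\Sigma$ and apply Proposition 4.4 along the normal line through $s$. Then apply it to the function produced in part (iii) of that proposition, along the same line, and continue. After $k$ steps the unit of length is $\ell_k$ and the parameter is $\varepsilon_k$. Indeed, the gap length in the flat configuration is $(6\sigma\varepsilon_k^2)^{1/3}=\ell_{k+1}/\ell_k$.

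The accumulated rotation and change of amplitude after $k\le N$ steps are at most

$$(5.2)\qquad C\sum_{j<k}\varepsilon_j^{1/8}\le C\varepsilon_{k-1}^{1/8}\le C(2^{k-N}\varepsilon_*)^{1/8}.$$

For small $\varepsilon_*$, the condition $e_n\ge1/2$ therefore persists, and all $N$ steps can be performed.

In the original coordinates, step $k$ produces points $z_k<b_k<a_k$. It determines the sign of $w_\gamma$ on its segment, except for $|t-z_k|<\ell_k/8$. Since $r_*/4=1/8$ in the flat configuration, this is exactly the segment treated in step $k+1$. After $N$ steps only $|t-z_N|<\ell_N/8$ remains. It lies in $b_N-C\varepsilon<t<b_N$, and admissibility gives

$$(5.3)\qquad|w_\gamma|\le C\varepsilon^4\quad\text{on the ball of radius }\ell_N/2\text{ about }(s,z_N).$$

The numbers $a_1,b_1,\dots,a_N,b_N$ are thus the $2N$ largest zeros of $w_\gamma$ on the normal segment, and they are simple. By the implicit function theorem they are $C^1$ functions of $s$. The bound on $\lambda_\gamma$ follows from Proposition 4.4(ii) and (5.3). This proves (i). Rescaling the formulas of Proposition 4.4, and using (5.2) and $|a_{k+1}-z_k|\le2\varepsilon_k^{1/8}\ell_k$, proves (ii).

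Over each component of $\Sigma$, each shell is open and connected, and $w_\gamma$ vanishes on its boundary. It is therefore a component of $S_\gamma$. This gives the lower bound in (iii).

In the one-dimensional and radial cases, it remains to bound the number of zeros of $W(\tau)=\varepsilon^{-4}w_\gamma(s,z_N+\varepsilon\tau)$ for $|\tau|\le\ell_N/(8\varepsilon)$. By (5.3) and interior estimates, $W$ is bounded in $C^3$. Equation (2.1) becomes

$$W''''=W^--F_\gamma+O(\varepsilon),\qquad F_\gamma\ge c .$$

Hence $W''''<0$ within a fixed distance of every zero of $W$. By Rolle's theorem, each such neighborhood contains at most four zeros. Since the interval has bounded length, the number of zeros is bounded. □

The last result concerns two further objects of [7]: the shift, which is shown there to produce a feasible path for a Dirichlet control problem, and the switching set $S_\gamma^0=\{\bar\lambda+\gamma(y_\gamma-\psi)=0\}$.

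**COROLLARY 5.1.** *Under the assumptions of Theorem* 5.1, *$\max_{\bar\Omega}(y_\gamma-\psi)$ is positive and of exact order $\gamma^{-3/4}$ as $\gamma\to\infty$. In particular, no shift covered by these assumptions makes the path eventually feasible. Furthermore, for an unbounded set of parameters $\gamma$, the set $S_\gamma^0$ contains a critical point of $\bar\lambda+\gamma(y_\gamma-\psi)$.*

*Proof.* By Theorem 5.1, $\max\lambda_\gamma$ is of exact order $1/\varepsilon$. Dividing by $\gamma$ gives the first assertion.

For large $\gamma$, the closure of $S_\gamma$ lies in the interior of a fixed compact neighborhood of $\mathcal A^*$. The path is continuous in $X_1$. By (2.1), $\gamma\mapsto w_\gamma$ is therefore continuous in $C^1$ on that neighborhood. If $0$ were a regular value of $w_\gamma$ for all large $\gamma$, the number of components of $S_\gamma$ would be finite and locally constant, and hence eventually constant. This contradicts Theorem 5.1(iii). □

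*Remark* 5.1. The growth of $N$ is very slow. For $\ell_0=1$ and $\gamma/\beta=10^{12}$, formula (5.1) gives $\ell_1\approx12\varepsilon$ and $\ell_2\approx2.7\varepsilon$. Only the first one or two gaps should therefore be expected in computations. By Theorem 3.1, the first of them already accounts for the leading correction to the rate $\gamma^{-3/4}$.

## REFERENCES

[1] S. AGMON, A. DOUGLIS, AND L. NIRENBERG, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions. I*, Comm. Pure Appl. Math., 12 (1959), pp. 623–727.

[2] G. ALEKSANYAN, *Regularity of the free boundary in the biharmonic obstacle problem*, Calc. Var. Partial Differential Equations, 58 (2019); arXiv:1603.06819.

[3] M. AVELLANEDA AND F.-H. LIN, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., 40 (1987), pp. 803–847.

[4] M. BERGOUNIOUX AND K. KUNISCH, *On the structure of Lagrange multipliers for state-constrained optimal control problems*, Systems Control Lett., 48 (2003), pp. 169–176.

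[5] E. CASAS, *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim., 24 (1986), pp. 1309–1318.

[6] M. HINTERMÜLLER AND M. HINZE, *Moreau–Yosida regularization in state constrained elliptic control problems: Error estimates and parameter adjustment*, SIAM J. Numer. Anal., 47 (2009), pp. 1666–1683.

[7] M. HINTERMÜLLER AND K. KUNISCH, *Feasible and noninterior path-following in constrained minimization with low multiplier regularity*, SIAM J. Control Optim., 45 (2006), pp. 1198–1221.

[8] M. HINTERMÜLLER, A. SCHIELA, AND W. WOLLNER, *The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim., 24 (2014), pp. 108–126.

[9] I. P. A. PAPADOPOULOS AND M. HINTERMÜLLER, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[10] N.-C. TSAI AND R. A. WESTMANN, *Beam on tensionless foundation*, J. Engrg. Mech. Div., 93, no. 5 (1967), pp. 1–12.

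[11] Y. WEITSMAN, *On foundations that react in compression only*, J. Appl. Mech., 37 (1970), pp. 1019–1030.

[12] S. D. R. WILSON AND A. F. JONES, *The entry of a falling film into a pool and the air-entrainment problem*, J. Fluid Mech., 128 (1983), pp. 219–230.
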